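# Dynamical Griffiths inequalities for the Gaussian spin glass on the Nishimori line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second Griffiths inequality on the Nishimori line is extended to the heat-bath dynamics of Gaussian Ising spin glasses. The disorder-averaged autocorrelation of any product of spins, observed at an exponentially distributed time, is non-decreasing in the strength of every interaction. The choice of time is optimal: the inequality holds for all many-spin interactions and all local update rates if and only if the law of the observation time is a mixture of exponentials. At a fixed time it can fail for four spins with pair interactions and unequal rates. It follows that the integrated relaxation time of a finite-range system has a thermodynamic limit, possibly infinite, and is monotonic along the Nishimori line. For the unbiased $p$-spin model with $p\ge3$, the dynamical order parameter is shown to be monotonic in temperature above the static transition.

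## 1. Introduction

Frustration usually destroys the monotonicity of correlations that Griffiths found in ferromagnets. The Nishimori line (NL) is an exception. Morita, Nishimori and Contucci [1] proved that there, for Gaussian couplings,

$$\frac{d}{dx_B}[\langle S_C\rangle]=2x_B\big[(\langle S_BS_C\rangle-\langle S_B\rangle\langle S_C\rangle)^2\big]\ge0, \tag{1}$$

where $S_B$ and $S_C$ are products of spins and $x_B$ is the strength of the interaction $S_B$. They deduced the existence of thermodynamic limits and an ordering of the multicritical points of different lattices. Kitatani [2] extended the inequality to other distributions.

These results concern equilibrium. Gauge symmetry also acts on the dynamics: Ozeki [3] showed that on the NL the relaxation from the all-up state coincides with the equilibrium autocorrelation function. The correlation in (1) is thus the end point of a relaxation curve, and one may ask whether the rest of the curve obeys a Griffiths inequality. Does a stronger interaction always slow the relaxation? We have not found this question in the literature. For ferromagnets, the related monotonicity of the spectral gap was conjectured by Peres and proved for the ring by Nacu [4].

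In this paper we show that the answer depends on how time is sampled, and we determine the dependence exactly. The Laplace transform of the relaxation curve is always monotonic, and its derivative is a sum of squares that contains (1) as a limit. The curve itself need not be monotonic. Among all averages over time, only mixtures of Laplace transforms work for all interactions and update rates.

The positive result uses two known ideas. One is the comparison of Markov chains through their Dirichlet forms [5]. The other is the supermartingale property of the heat-bath Dirichlet form under stochastic localization, which Eldan, Koehler and Zeitouni [6, Lemma 9] and Chen and Eldan [7] used to bound spectral gaps. The converse requires a construction of spin systems that differentiate a signal in time.

Section 2 contains the statements and proofs. Section 3 applies them to infinite lattices and to the $p$-spin model. The construction and a high-temperature estimate are given in the appendix.

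## 2. Inequalities

Let $\Omega$ be a finite set of Ising spins, $S_A=\prod_{i\in A}S_i$, and

$$U=\sum_{A\subset\Omega}K_AS_A,\qquad Z=\sum_Se^U .$$

On the NL the couplings $K_A=\beta_AJ_A$ are independent Gaussian variables with mean and variance both equal to $x_A^2$, where $x_A\ge0$. We write $\langle\cdot\rangle$ for the average with weight $e^U/Z$ and $[\cdot]$ for the average over the couplings.

In the heat-bath dynamics, spin $i$ is redrawn from its conditional distribution at a non-random rate $r_i\ge0$. Let $S^i$ be $S$ with spin $i$ reversed, and put $\nabla_i\varphi(S)=\varphi(S^i)-\varphi(S)$. The generator is

$$L=\sum_ic_i\nabla_i,\qquad c_i=\frac{r_i}{2}(1-\tanh h_i),\qquad h_i=\sum_{A\ni i}K_AS_A .$$

It is self-adjoint for $\langle\cdot\rangle$, with Dirichlet form

$$\mathcal E(\varphi)=-\langle\varphi L\varphi\rangle=\frac12\sum_i\langle c_i(\nabla_i\varphi)^2\rangle .$$

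The relaxation of $S_C$ from the all-up state $\mathbf 1$, and its average over an exponential time of mean $\tau$, are

$$m_C(t)=[(e^{tL}S_C)(\mathbf 1)],\qquad M_C(\tau)=\frac1\tau\int_0^\infty e^{-t/\tau}m_C(t)\,dt .$$

We prove three statements, all on the NL.

**(I)** *For all subsets $B,C$, all rates and all $\tau>0$,*

$$\frac{dM_C(\tau)}{dx_B}=2x_B\Big[\langle(\partial_Bf)^2\rangle+\tau\,\mathcal E(\partial_Bf)+\frac\tau2\sum_{i\in B}\big\langle c_i\,\mathrm{sech}^2h_i\,(\nabla_if)^2\big\rangle\Big]\ge0, \tag{2}$$

*where $f=(1-\tau L)^{-1}S_C$ and $\partial_B=\partial/\partial K_B$.*

**(II)** *Call a probability measure $w$ on $(0,\infty)$ admissible if $\int m_C\,dw$ is non-decreasing in every $x_B$, for all finite $\Omega$, all $C$, all parameters $x_A\ge0$ and all rates $r_i\ge0$. Then $w$ is admissible if and only if it is a mixture of exponential distributions.*

**(III)** *For every $t>0$ there is a system of four spins, with three pair interactions and unequal rates, in which switching on one interaction strictly lowers $m_C(t)$ for a pair $C$.*

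If all $r_i>0$, then $f=\langle S_C\rangle+O(1/\tau)$ at fixed couplings, and this expansion can be differentiated in $K_B$. The expression inside the brackets of (2) therefore tends to that of (1) as $\tau\to\infty$.

### Proof of (I)

We first recall the gauge identity. Suppose that $\Psi(K,S)$ is bounded and invariant under $K_A\to K_A\sigma_A$, $S_i\to S_i\sigma_i$, for every spin configuration $\sigma$. Then

$$[\Psi(K,\mathbf 1)]=[\langle\Psi\rangle]. \tag{3}$$

Indeed, the law of $K$ is $e^{U(\mathbf 1)}\rho(dK)$, where $\rho$ is invariant under changes of sign. Changing variables and averaging over $\sigma$ turns both sides into $2^{-|\Omega|}\int Z\langle\Psi\rangle\,d\rho$.

The choice $\Psi=S_Ce^{tL}S_C$ gives Ozeki's relation [3],

$$m_C(t)=[\langle S_C\,e^{tL}S_C\rangle]. \tag{4}$$

In particular, $m_C$ is non-negative and non-increasing in $t$. Moreover $M_C(\tau)=[F]$, where $F=\langle S_Cf\rangle$ is gauge invariant.

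The operator $(1-\tau L)^{-1}$ is a contraction in the supremum norm, and the derivatives of the $c_i$ in the couplings are bounded. Hence each derivative of $F$ is bounded. Gaussian integration by parts, followed by (3) with $\Psi=S_B\,\partial_BF$, gives

$$\frac{d[F]}{dx_B}=2x_B\big[\partial_BF+\tfrac12\partial_B^2F\big]=2x_B[\mathcal DF], \tag{5}$$

where

$$\mathcal DG=\langle S_B\rangle\,\partial_BG+\tfrac12\partial_B^2G=\frac1{2Z}(\partial_B^2-1)(ZG).$$

Let $\varphi$ be a function of the spins alone. Since $(\partial_B^2-1)e^U=0$, we have $\mathcal D\langle\varphi\rangle=0$. Next, write

$$e^Uc_i=\frac{r_i}2\,e^{U-h_i}\,\mathrm{sech}\,h_i . \tag{6}$$

If $i\notin B$, this is annihilated by $\partial_B^2-1$. If $i\in B$, only the last factor depends on $K_B$, and $\mathrm{sech}''-\mathrm{sech}=-2\,\mathrm{sech}^3$. Therefore

$$\mathcal D\,\mathcal E(\varphi)=-\frac12\sum_{i\in B}\big\langle c_i\,\mathrm{sech}^2h_i\,(\nabla_i\varphi)^2\big\rangle . \tag{7}$$

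This is the infinitesimal form of the supermartingale property of [6].

Completing the square gives

$$\langle(S_C-\varphi)^2\rangle+\tau\mathcal E(\varphi)=1-F+\langle(\varphi-f)^2\rangle+\tau\mathcal E(\varphi-f). \tag{8}$$

Apply $\mathcal D$ at fixed $\varphi$, and then set $\varphi=f$. The left-hand side becomes $\tau$ times (7). The last two terms on the right are quadratic in $\varphi-f$, so the right-hand side becomes

$$-\mathcal DF+\langle(\partial_Bf)^2\rangle+\tau\mathcal E(\partial_Bf).$$

Together with (5), this proves (2). ∎

The monotonicity holds more generally. Take flip rates $c_i=r_i\phi(e^{-2h_i})$, where $\phi\ge0$ is concave and $\phi(u)=u\phi(1/u)$; this includes the Metropolis rule. Since $a\phi(b/a)$ is jointly concave in $(a,b)$, the left-hand side of (8) is concave in the Gibbs measure. So is its minimum $1-F$.

After a uniformly random gauge transformation $\sigma$, the Gibbs measure is the conditional law of $\sigma$ given the couplings [8]. Lowering $x_B$ amounts to passing the coupling on $B$ through independent noise, which replaces this measure by its conditional expectation. By Jensen's inequality, $[F]$ cannot increase. The same argument applies to the $\pm J$ model on its NL, where the noise is a random change of sign.

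### Two operations

The proofs of (II) and (III) use the following operations on a system.

*Splitting.* Replace $S_z$ by $S_{z'}S_{z''}$ in every interaction and in $S_C$, and give the new spins rates with $r_{z'}+r_{z''}=r_z$. Their product evolves exactly as $S_z$ did, so $m_C(t)$ is unchanged.

*Elimination of fast spins.* Give some spins $y$, none of them in $C$, a common rate $R$. Write $L=L_0+RL_1$, and let $\Pi$ be the conditional average over $y$. It is the orthogonal projection onto the kernel of $L_1$. Degenerate perturbation theory for self-adjoint matrices gives, for $t>0$,

$$e^{tL}\to e^{t\Pi L_0\Pi}\,\Pi\qquad(R\to\infty).$$

By (6), each remaining spin flips in the limit at rate $r_i\gamma_i/2$, where

$$\gamma_i=\frac{\sum_ye^{U-h_i}\,\mathrm{sech}\,h_i}{\sum_ye^U}. \tag{9}$$

The quantities $m_C(t)$ and $\int m_C\,dw$ converge by bounded convergence.

### Proof of (III)

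Take $U=S_1(K_2S_2+K_3S_3+K_4S_4)$, with $x=1$ on the first two bonds. Let $B=\{1,4\}$ and $C=\{1,2\}$, and choose the rates $(1,\varepsilon,0,R)$.

Let $R\to\infty$. The Gibbs measure of the first three spins is proportional to $e^h$, with $h=S_1(K_2S_2+K_3S_3)$, and does not involve $K_4$. By (9), their generator is

$$-\varrho\,(1-P_1)-\varepsilon(1-P_2),\qquad \varrho^{-1}=1+\sinh^2\!K_4\;\mathrm{sech}^2h,$$

where $P_i$ is the conditional average over $S_i$. Note that $\varrho$ does not depend on $S_1$.

Put $g_0=P_1S_C=\tanh(K_2+K_3S_2S_3)$ and $g_1=S_C-g_0=S_C(1-\tanh h)$. At $\varepsilon=0$, the function $S_C$ evolves in time $s$ into $g_0+e^{-\varrho s}g_1$.

Expand (4) to first order in $\varepsilon$, at time $t=\varepsilon^{-1/3}$. The remainder in Duhamel's formula is $O(\varepsilon^2t^2)=o(\varepsilon)$. The averaged transient terms decay faster than any power of $t$, because $\varrho^{-1}\le\cosh^2K_4$ and this bound has moments of all orders. Thus

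$$m_C(t)=[\langle g_0^2\rangle]-\varepsilon t\,[\langle g_0(1-P_2)g_0\rangle]-2\varepsilon\,[\langle\varrho^{-1}g_1(1-P_2)g_0\rangle]+o(\varepsilon).$$

Only the third term depends on $x_B$, so

$$m_C(t)\big|_{x_B=1}-m_C(t)\big|_{x_B=0}=-2\varepsilon\,[\sinh^2K_4]\,[\Gamma]+o(\varepsilon),$$

where $\Gamma=\langle\mathrm{sech}^2h\;g_1(1-P_2)g_0\rangle$.

Let $\theta=\frac12\{\tanh(K_2+K_3)-\tanh(K_2-K_3)\}$. Then $(1-P_2)g_0=\theta S_3(S_2-S_1\tanh K_2)$, and summing over the spins gives

$$\Gamma=\frac{\theta\tanh K_2}{2\cosh K_2\cosh K_3}\,\big\{\mathrm{sech}^3(K_2-K_3)-\mathrm{sech}^3(K_2+K_3)\big\}.$$

Both factors have the sign of $K_2K_3$, so $\Gamma>0$ almost surely. The difference is therefore negative for small $\varepsilon$, and it stays negative for large finite $R$. Multiplying all rates by a constant moves $t$ to any prescribed value. ∎

By continuity and a change of time scale, the rates in this example can be taken to be positive integers. Splitting then gives a counterexample with all rates equal to one and many-spin interactions.

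### Proof of (II)

Mixtures of exponentials are admissible by (I). Conversely, let $w$ be admissible.

We first show that $\int m_C\,dw$ is non-increasing in each rate $r_z$. Split $z$ and put a field on $B=\{z''\}$. At $x_B=0$ we have the original system. As $x_B\to\infty$, the probability that $S_{z''}$ leaves its initial value $+1$ before time $t$ tends to zero. We then obtain the system with $r_z$ lowered to $r_{z'}$, which proves the claim. This monotonicity in the rates is preserved when fast spins are eliminated.

In the appendix we deduce from it that

$$\int\frac{d^{2k}}{dt^{2k}}\big(t^{\ell}e^{-\omega t}\big)\,w(dt)\ge0\qquad(\omega>0,\quad \ell=4n+1,\quad n\ge k\ge1). \tag{10}$$

We finish with the Post–Widder inversion argument [9]. Let $\psi\ge0$ be smooth with compact support in $(0,\infty)$, and set

$$\psi_\ell(t)=\frac1{(\ell-1)!}\int_0^\infty\psi(\ell/\omega)\,\omega^{\ell-1}t^\ell e^{-\omega t}\,d\omega=\mathbb E\,\psi(t/G_\ell).$$

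Here $G_\ell$ is the average of $\ell$ independent exponential variables of mean one. By (10), $\int\psi_\ell^{(2k)}dw\ge0$. As $\ell\to\infty$,

$$\psi_\ell^{(2k)}(t)=\mathbb E\,G_\ell^{-2k}\psi^{(2k)}(t/G_\ell)\to\psi^{(2k)}(t)$$

boundedly. Hence every even distributional derivative of $w$ is a positive measure. It follows that $w$ has a smooth density, also denoted $w$, with $w^{(2k)}\ge0$ for all $k\ge0$.

Suppose that $w^{(2k+1)}(t_0)>0$. Taylor's formula of order $2k+1$ at $t_0$ has a non-negative remainder, so $w(t)\to\infty$ as $t\to\infty$. This contradicts integrability.

Therefore $(-1)^jw^{(j)}\ge0$ for all $j$. By Bernstein's theorem [9], such a function is the Laplace transform of a positive measure $\nu$ on $[0,\infty)$. Since $\int w\,dt=1$, the measure $\nu$ has no atom at zero and $\nu(d\lambda)/\lambda$ is a probability measure. Thus $w$ is a mixture of the densities $\lambda e^{-\lambda t}$. ∎

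## 3. Discussion of physical consequences

From now on the dynamics is heat-bath with $r_i=1$.

Although (2) has no general fixed-time version, it controls fixed times up to a constant. For $u\ge0$ we have $u/(1+u)\le1-e^{-u}\le\frac32u/(1+u)$. Applying this to the spectrum of $-tL$ in (4), and using (2) with $\tau=t$, gives

$$1-m_C(t;x')\le\tfrac32\,\{1-m_C(t;x)\}\qquad\text{whenever }x'_A\ge x_A\text{ for all }A .$$

Consider next an infinite lattice of bounded degree with finite-range interactions, and boxes $\Omega\supset C$. The flip rates are bounded and local. Hence, at fixed $t$, free and fixed (all-up) boundary conditions give the same infinite-volume limit $m_C(t)$ [10].

The volume comparisons of [1] now apply to the dynamics. Enlarging a free box adds interactions, while enlarging a fixed box removes infinite fields. By (2),

$$M^{\rm free}_{C,\Omega}(\tau)\uparrow M_C(\tau),\qquad M^{\rm fix}_{C,\Omega}(\tau)\downarrow M_C(\tau). \tag{11}$$

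A simulation in any finite box thus estimates an upper and a lower bound for the infinite system, on every time scale.

The function $M_C(\tau)$ is non-increasing in $\tau$, and $\tau M_C(\tau)$ is non-decreasing. We may therefore exchange $\tau\to\infty$ with the limits in (11), as two infima in one case and two suprema in the other. Using $[\langle S_C\rangle^2]=[\langle S_C\rangle]$, which follows from (3), we obtain

$$\lim_{t\to\infty}m_C(t)=\lim_\Omega\,[\langle S_C\rangle]^{\rm fix}_\Omega, \tag{12}$$

$$\mathcal T_C:=\int_0^\infty m_C(t)\,dt=\lim_\Omega\int_0^\infty m^{\rm free}_{C,\Omega}(t)\,dt . \tag{13}$$

The integrated relaxation time $\mathcal T_C$ may be infinite. It is non-decreasing in every $x_B$.

Take nearest-neighbour interactions of common strength $x$, no field, and $C=\{i\}$. There is then a single threshold $x_d$ such that $\mathcal T_i$ is finite for $x<x_d$ and infinite for $x>x_d$. Let $x_c$ be the point of the NL at which the fixed-boundary magnetization becomes positive. Then

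$$0<x_d\le x_c. \tag{14}$$

The second inequality follows from (12), and the first is proved in the appendix. The hexagonal lattice is a subgraph of the square lattice, which is a subgraph of the triangular and simple cubic lattices. Hence, at every $x$,

$$\mathcal T_i^{\rm HEX}\le\mathcal T_i^{\rm SQ}\le\mathcal T_i^{\rm TR},\qquad \mathcal T_i^{\rm SQ}\le\mathcal T_i^{\rm SC},$$

and the thresholds $x_d$ are ordered in the opposite way.

The inequality also has a consequence away from the NL. Consider the unbiased $p$-spin model with $p\ge3$,

$$U=\beta N^{-(p-1)/2}\sum_{i_1,\dots,i_p=1}^Ng_{i_1\dots i_p}S_{i_1}\cdots S_{i_p},$$

where the $g$'s are independent standard Gaussian variables. Let $\beta_s$ be the largest $\beta$ at which the limiting quenched and annealed free energies agree. Chen [11, Theorem 1(i)] proved that for $\beta<\beta_s$ the total variation distance between the planted and unplanted disorder tends to zero. Equivalently,

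$$\delta_N(\beta):=\mathbb E\,\big|Z/\mathbb EZ-1\big|\to0\qquad(N\to\infty).$$

Collecting equal monomials gives $U=\sum_AK_AS_A$, with independent centred couplings whose variances $x_A^2$ are proportional to $\beta^2$. By the proof of (3), the NL average of a gauge-invariant function $G(K)$ at these values of $x_A$ equals $\mathbb E(GZ)/\mathbb EZ$. The equilibrium autocorrelation

$$Q_N(t,\beta)=\frac1N\sum_i\mathbb E\langle S_i\,e^{tL}S_i\rangle$$

therefore differs from its NL counterpart by at most $\delta_N(\beta)$. For $\beta<\beta'<\beta_s$, inequality (2) gives

$$\frac1\tau\int_0^\infty e^{-t/\tau}\{Q_N(t,\beta')-Q_N(t,\beta)\}\,dt\ge-\delta_N(\beta)-\delta_N(\beta'). \tag{15}$$

This holds for every $\tau$, including times that grow with $N$.

For every $t$, the exponential average of $Q_N$ lies between $(1-e^{-t/\tau})Q_N(t)$ and $Q_N(t)+t/\tau$. Letting $N$, $\tau$ and $t$ tend to infinity in this order shows that

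$$q(\beta)=\lim_{t\to\infty}\limsup_{N\to\infty}Q_N(t,\beta)$$

is non-decreasing on $(0,\beta_s)$. Once dynamical arrest has set in, further cooling cannot remove it before the static transition.

Two questions remain open. We do not know whether $x_d=x_c$. Our counterexamples also leave open whether $m_C(t)$ is monotonic at fixed $t$ when all interactions are pair interactions and all rates are equal.

## Appendix

### Derivation of (10)

We build a chain of $n$ stages that transmits a signal to a final spin $z$. The first $k$ stages differentiate the signal, and the others only delay it. Spins are denoted here by their names.

Stage $j$ has four slow spins $p_j,q_j,u_j,v_j$ and three fast spins $y_{j1},y_{j2},y_{j3}$. Put $X_j=p_jq_ju_j$ for $j\le n$, and $X_{n+1}=z$. The potential of stage $j$ is

$$K_{j0}\,p_ju_jv_j+p_jv_j\big(K_{j1}\,q_jy_{j1}+K_{j2}\,y_{j1}y_{j2}+K_{j3}\,y_{j2}y_{j3}+K_{j4}\,y_{j3}X_{j+1}\big).$$

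All $5n$ interactions have the same strength $x$. For $\eta>0$, the rates in stage $j$ are

$$r_u=r_v=\eta,\qquad r_p=\kappa_j\eta^2,\qquad r_q=4\kappa_j\eta^2,$$

where $\kappa_j=1/\omega$ for $j\le k$ and $\kappa_j=0$ otherwise. The observable $S_C$ is $X_1$ times one further spin, which has no interactions and has rate $\omega$. That spin only multiplies $m_C(t)$ by $e^{-\omega t}$.

Eliminate the fast spins, and let $L$ be the resulting generator of the chain at $r_z=0$. Let $g_s$ be the part of $e^{sL}X_1$ that is odd in $z$. We know that $\int m_C\,dw$ is non-increasing in $r_z$. Differentiating (4) at $r_z=0$ by Duhamel's formula gives

$$\int w(dt)\,e^{-\omega t}\int_0^t[\langle\gamma_z\,g_s\,g_{t-s}\rangle]\,ds\ge0. \tag{A.1}$$

Differentiation under the averages is allowed because the derivative is bounded by $te^{-\omega t}$. We now find the lowest-order term of $g_s$ in the couplings.

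*The effective rates.* Define

$$W_{2j-1}=p_ju_jv_j,\quad W_{2j}=q_jX_{j+1},\quad \alpha_j=K_{j0}W_{2j-1},\quad \xi_j=K_{j1}K_{j2}K_{j3}K_{j4}W_{2j}.$$

A monomial in the couplings survives the sum over the fast spins only if, for each $j$, the exponents of $K_{j1},\dots,K_{j4}$ have the same parity. For a slow spin of stage $j$, all couplings cancel from (9) except those of stage $j$ and $K_{j-1,1},\dots,K_{j-1,4}$. Its $\gamma_i$ is therefore a power series in $\alpha_j$, $\xi_j$, $\xi_{j-1}$ and squares of couplings.

Write $\equiv$ for equality up to terms divisible by $\xi_{j-1}$ or by the square of a coupling. After normalizing the sums over $y$ and cancelling the factors just mentioned, the denominator of (9) is $\equiv(1+\alpha_j)(1+\xi_j)$.

For $p_j$ and $v_j$, which enter all five terms of the stage, the numerator is $\equiv1+5\xi_j$, because $\mathrm{sech}$ is even and $\mathrm{sech}^{(4)}(0)=5$. For $q_j$ the numerator is $\equiv1+\alpha_j$, and for $u_j$ it is $\equiv1+\xi_j$. Hence

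$$\gamma_p\equiv\gamma_v\equiv(1-\alpha_j)(1+4\xi_j),\qquad\gamma_q\equiv1-\xi_j,\qquad\gamma_u\equiv1-\alpha_j. \tag{A.2}$$

*The leading terms.* On a product of spins the generator acts by

$$LS_D=-\Big(\sum_{i\in D}r_i\gamma_i\Big)S_D .$$

It is diagonal at $K=0$. Starting from $X_1$, its power series reaches only the products $\chi_I=X_1\prod_{l\in I}W_l$, where $I\subset\{1,\dots,2n\}$.

Give $\chi_I$ the *level* $5j-4$ if $\max I=2j-1$, and the level $5j$ if $\max I=2j$, with $\max\emptyset=0$. The products that are odd in $z$ are exactly those of level $5n$. A term of $L$ can raise the level only in the following ways.

- If $\max I=2j-2$, then $\chi_I$ contains $p_j,q_j,u_j$, and its other spins belong to earlier stages. A rise by 1 needs a factor $\alpha_j$. The term $\alpha_j$ itself has coefficient $r_p+r_u$.
- In the same case, a rise by 5 needs a factor $\xi_j$. The term $\xi_j$ itself has coefficient $r_q-4r_p=0$. The only such term of degree five is $\alpha_j\xi_j$, with coefficient $4r_p$.
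- If $\max I=2j-1$, then $\chi_I$ contains no spin of a later stage. The level can rise only by 4, and this needs a factor $\xi_j$. For $I=\{1,\dots,2j-1\}$ we have $\chi_I=v_1\cdots v_jq_j$, and the coefficient of $\xi_j$ is $r_q-4r_v$.

The degree of each term in the couplings is thus at least the rise in level that it produces. In the Dyson expansion of $e^{sL}X_1$, the function $g_s$ therefore has no term of degree below $5n$.

At degree $5n$, every step must have degree equal to its rise. Such a sequence visits only sets $I=\{1,\dots,l\}$. It crosses stage $j$ either by the single step $\alpha_j\xi_j$, or by $\alpha_j$ followed by $\xi_j$. Consequently,

$$g_s=a_\eta(s)\Big(\prod_{j,l}K_{jl}\Big)v_1\cdots v_nz+O\big((1+s)^{5n+1}|K|^{5n+1}\big), \tag{A.3}$$

where $a_\eta$ has the Laplace transform

$$\hat a_\eta(\lambda)=\frac1{\lambda+d_0}\prod_{j=1}^n\frac1{\lambda+d_{2j}}\left(4r_{p_j}+\frac{(r_{p_j}+r_{u_j})(r_{q_j}-4r_{v_j})}{\lambda+d_{2j-1}}\right).$$

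Here $d_l=O(\eta)$ is the sum of the rates of the spins in $\chi_{\{1,\dots,l\}}$.

At fixed $\eta$, the remainder in (A.3) is uniform over all real $K$ and all $s\ge0$. Indeed, each $\gamma_i$ is a conditional Gibbs average of $1-\tanh h_i$, so its derivatives are bounded. Also, $e^{sL}$ is a contraction in the supremum norm. Duhamel's formula then bounds the derivatives of $g_s$ of order $m$ in the couplings by a constant times $(1+s)^m$.

*The two limits.* Insert (A.3) in (A.1), divide by $x^{10n}$, and let $x\to0$. Since $\gamma_z\to1$ boundedly and $[K_{jl}^2]/x^2\to1$, we get

$$\int e^{-\omega t}(a_\eta*a_\eta)(t)\,w(dt)\ge0, \tag{A.4}$$

where $*$ denotes convolution in time.

The function $a_\eta$ is a finite sum of convolutions of decaying exponentials, with coefficients $O(\eta^{2n})$. As $\eta\to0$, the functions $a_\eta/(4\eta^2)^n$ are therefore bounded by a fixed polynomial. They converge to the polynomial $a$ with

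$$\hat a(\lambda)=\lambda^{-2n-1}\prod_{j=1}^n(\kappa_j\lambda-1).$$

Thus (A.4) holds with $a$ in place of $a_\eta$. The Laplace transform of $e^{-\omega t}(a*a)(t)$ is

$$\hat a(\lambda+\omega)^2=(\lambda/\omega)^{2k}(\lambda+\omega)^{-4n-2}.$$

This is a positive multiple of the transform of $\frac{d^{2k}}{dt^{2k}}(t^{4n+1}e^{-\omega t})$, which proves (10). ∎

### Proof that $x_d>0$

Much finer high-temperature estimates for disordered dynamics are known [12], but a short argument suffices here. In a free box $\langle S_i\rangle=0$, so (4) gives

$$\mathcal T_{i,\Omega}:=\int_0^\infty m^{\rm free}_{i,\Omega}(t)\,dt=\Big[\sup_\varphi\frac{\langle S_i\varphi\rangle^2}{\mathcal E(\varphi)}\Big],$$

where the supremum is over non-constant $\varphi$.

Given $S$, open each bond $e$ with $K_eS_e>0$ independently, with probability $1-e^{-2|K_e|}\le2|K_e|$. Reversing all spins in the open cluster of $i$ preserves the joint law of spins and bonds [13]. Every cluster has an open spanning tree, so

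$$2|\langle S_i\varphi\rangle|\le\sum_{T\ni i}\Big(\prod_{e\in T}2|K_e|\Big)\big\langle|\varphi(S)-\varphi(S^T)|\big\rangle .$$

The sum runs over subtrees $T$ containing $i$, and $S^T$ is $S$ with the $|T|$ spins of $T$ reversed.

Let $b_T$ be the sum of $|K_e|$ over the bonds that touch $T$. Reversing any subset of $T$ changes the Gibbs weight by a factor of at most $e^{2b_T}$. Also, $c_j\ge\frac12e^{-2b_T}$ for $j\in T$. Reversing the spins one at a time and using the Cauchy–Schwarz inequality, we find

$$\big\langle|\varphi(S)-\varphi(S^T)|\big\rangle\le e^{2b_T}\sum_{j\in T}\langle|\nabla_j\varphi|\rangle\le2e^{3b_T}|T|^{1/2}\mathcal E(\varphi)^{1/2}.$$

If the maximal degree is $\Delta$, at most $\Delta^{2n}$ of these trees have $n$ bonds, and each of them touches at most $\Delta(n+1)$ bonds. Minkowski's inequality and the independence of the couplings give, for $x\le1$,

$$\mathcal T_{i,\Omega}^{1/2}\le\sum_{T\ni i}|T|^{1/2}\Big[e^{6b_T}\prod_{e\in T}4K_e^2\Big]^{1/2}\le\sum_{n\ge0}c^{\,n+1}x^n,$$

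where $c\ge1$ depends only on $\Delta$. For $x<1/c$ this is finite, uniformly in $\Omega$. By (13), $x_d>0$. ∎
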